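# When Re-Solving Hurts: Lower Bounds for the Rolling-Horizon Residual Tree Method

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A firm that plans its purchases on a residual tree can solve the tree once and follow it, or re-solve it in every period from the actual inventory. We compare the worst-case additive regret of these two implementations over $T$ periods, for trees with at most $B$ branches per node.

**Academic/practical relevance:** Ban, Gallien and Mersereau (2019) recommend re-solving. They state convergence for a fixed horizon and arbitrary bounded sets of order quantities. We ask how far this guarantee can be made uniform in the horizon.

**Methodology:** We design a stopping game that exploits the finiteness of the tree, and encode it in the lot sizes of one supplier.

**Results:** Suppose that covariates are static and that residuals are independent, lie in $[-1,1]$ and have bounded densities. Suppose also that the unit stockout penalty and the season's unit holding cost are bounded. For every tree with values in $[-1,1]$ and $B=T^{o(1)}$, some instance with finite sets of lot sizes gives re-solving a regret of $T^{1-o(1)}$. Solving once, with bins built from the true residual law, has regret $O(\sqrt T/B)$ on every instance. If the order sets are intervals, a different tree built from the true law gives re-solving a regret of $O(\sqrt T/B)$. This improves to $O(\sqrt T/B^2)$ if the densities are also bounded below.

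**Managerial implications:** Under general lot-size restrictions, solving once has a guarantee that re-solving cannot match with any small tree. Our hard instances are artificial, so they limit what can be guaranteed and do not predict typical losses.

*Key words:* inventory management, Residual Tree method, rolling horizon, lot sizes, lower bounds

## 1. Introduction

A retailer of short-lived products commits to part of its supply before the season and to the rest as sales come in. For a new product, Ban, Gallien and Mersereau (2019), hereafter BGM, plan these commitments with the Residual Tree method. They regress the demand of past products on covariates and bin the residuals. They then solve a multi-stage stochastic program on the resulting tree. Their model allows any bounded set of order quantities, so that it can express supplier restrictions.

Actual demand will not coincide with a branch of the tree, and BGM describe two responses. The firm can *re-solve* the program in each period from its actual inventory. Or it can *solve once*, round each observed residual to its bin, and place the order written at the corresponding node. BGM recommend the first response and use the second as a shortcut in their experiments. The recommendation is natural, since the shortcut never corrects its rounding errors.

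We show that the shortcut has the better worst-case guarantee, by a factor of nearly $\sqrt T$. Its rounding errors largely cancel, and its regret is $O(\sqrt T/B)$. Re-solving can lose $T^{1-o(1)}$ whenever $B=T^{o(1)}$. This holds for every choice of branch values within the residual range and every choice of probabilities. More data, better quantization or moment matching therefore cannot remove the loss.

The cause is a false belief that all finite trees share. A tree with $B$ branches regards a list of $B^m$ order quantities, fixed $m$ periods ahead, as being as good as complete flexibility. We construct a supplier that offers such lists for a small charge. When actual demand spoils its list, the re-solving firm buys another, confident that the next one will fit. It keeps doing so for the whole season. A firm that solves once accepts the mismatch and pays for it once.

Table 1 summarizes the results for uniform residuals. The ranking of the two implementations reverses when the order sets are intervals.

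| Implementation | Interval order sets | Compact order sets |
|---|---|---|
| Solve once, best bins ($B\le\sqrt T/12$) | $\Theta(\sqrt T/B)$ | $\Theta(\sqrt T/B)$ |
| Re-solve, BGM's bins | at least $T/(8B^2)-1$ | at least $T/(8B^2)-1$ |
| Re-solve, best tree | $O(\sqrt T/B^2)$ for $B\ge2$ | $T^{1-o(1)}$ for $B=T^{o(1)}$ |

*Table 1: Worst-case regret with static covariates, known uniform residuals on $[-1,1]$, and cost scale $\kappa\le2$ (see Section 3.2).*

Section 2 reviews related work, Section 3 gives the model, and Section 4 defines the implementations. The main lower bounds are in Section 5. Section 6 treats interval order sets, and Section 7 concludes. Proofs are in the Electronic Companion.

## 2. Literature Review

The closest earlier work asks whether a deterministic approximation should be re-solved. Cooper (2002) gives a revenue management example in which re-solving lowers expected revenue. Secomandi (2008) gives conditions that rule this out. Jasin and Kumar (2012) obtain bounded loss from re-solving under nondegeneracy. Bumpensanti and Wang (2020) show that frequent re-solving can otherwise lose order $\sqrt T$, the same order as solving once. In control, Grimm et al. (2004) show that nonlinear model predictive control can fail under arbitrarily small disturbances. Thus the idea that re-solving can hurt is not ours. To our knowledge, no earlier result gives a polynomial separation that holds for every discretization of a stochastic program.

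A second literature studies the accuracy of trees. Shapiro (2006) bounds the size of sampled trees from above, and Reaiche (2016) bounds it from below. Pflug and Pichler (2012, 2026) control approximation error through the nested distance. These results concern optimal values and first-stage decisions. In our setting a binned tree gets the optimal value right to $O(\sqrt T/B)$, so value bounds cannot detect the loss we find. Defourny et al. (2013) study how to extend tree decisions to policies. Siddig et al. (2021) study rolling policies with shortened horizons.

In data-driven operations, Kannan et al. (2022) prove convergence rates for residual-based sample average approximation. Qin et al. (2026) show that empirical dynamic programming, which amounts to re-solving an unbinned tree, attains the optimal sample order in a model with unrestricted and immediate replenishment. Our lower bound concerns restricted order quantities and holds at any sample size.

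Our upper bounds use familiar tools. One is a stagewise coupling of the kind behind the nested distance. Another is the rounding of Edmundson and Madansky (Madansky 1959, Frauendorfer 1996). The use of an upper approximation to bound the cost of its own policy also appears in Philpott et al. (2013). Our encoding of a game in lot sizes borrows the digit device of subset-sum reductions (Karp 1972).

## 3. Model

### 3.1. Demand Model

The residuals $\varepsilon_1,\dots,\varepsilon_T$ are independent, have mean zero and lie in $[-1,1]$. A linear regression on static covariates and lagged demands can be unrolled as

$$D_t=\mu_t+\sum_{i=0}^{t-1}\psi_{ti}\,\varepsilon_{t-i},\qquad \psi_{t0}=1. \tag{1}$$

Let $\Psi=\sum_i\max_t|\psi_{ti}|$. With static covariates only, $D_t=\mu_t+\varepsilon_t$ and $\Psi=1$. All our lower bounds use this case. We take the coefficients in (1) as known, in order to isolate the effect of the tree.

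### 3.2. Optimization Problem Formulation

Before seeing $D_t$, the firm orders $q_{tj}\in Q_{tj}$ from each supplier $j$ at unit cost $c_{tj}$. Each $Q_{tj}\subset\mathbb R_+$ is nonempty and compact, and lead times are deterministic. If $a_t$ units arrive in period $t$, inventory and lost sales are

$$I_t=(I_{t-1}+a_t-D_t)^+,\qquad l_t=(D_t-I_{t-1}-a_t)^+ .$$

The total cost is

$$\Phi(q,\varepsilon)=\sum_{t,j}c_{tj}q_{tj}+\sum_{t\le T}b_tl_t+\sum_{t<T}h_tI_t-vI_T .$$

As in BGM, $h_t>0$ and $b_1\ge\dots\ge b_T>v\ge0$.

An *instance* consists of the coefficients in (1), the initial inventory, the costs and the suppliers. Let $V^*$ be the least expected cost of a non-anticipative policy. The *regret* of a policy is its expected cost minus $V^*$.

Write $C_t=D_1+\dots+D_t$ and $\kappa=b_1+2\sum_{t<T}h_t$.

**Proposition 1.** *The cost $\Phi$ is jointly convex in $(q,\varepsilon)$. For any orders $q$ and any two real residual sequences,*

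$$|\Phi(q,\varepsilon)-\Phi(q,\varepsilon')|\le\kappa\max_t|C_t-C'_t| .$$

We call an instance *simple* if it has the following features:

- There is one supplier, with zero lead time, a constant unit cost and finite order sets $Q_t$.
- Demand is $D_t=\mu+\varepsilon_t\ge0$.
- We have $I_0=v=0$, $b_t=1$, a constant $h>0$, and $\kappa\le2$.

## 4. Solution Approach: Two Ways to Execute a Residual Tree

A *$B$-branch tree* is a sequence $G_1,\dots,G_T$ of probability laws on $[-1,1]$, each with at most $B$ atoms. The *tree problem* is the problem of Section 3.2 with independent residuals of laws $G_t$.

### 4.1. Solve-Once Algorithm

In each period, partition $[-1,1]$ into at most $B$ intervals and attach one atom to each. Solve the tree problem at the start of the season. Afterwards, replace each observed residual by the atom of its interval, and place the order that the solution assigns to this rounded history.

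### 4.2. Re-Solving Algorithm

In period $t$, fix past orders and residuals at their actual values. Solve the tree problem for the remaining periods, and place an optimal order for period $t$. Our results hold however ties are broken.

**Remarks.**

1. *Histogram tree.* This tree uses $B$ intervals of equal width, with their true probabilities and conditional means. For uniform residuals it is the large-sample limit of BGM's rule, which uses equally likely bins and their medians.
2. *Intermediate schedules.* The firm can divide the season into $K$ fixed blocks, re-solve at the start of each block, and follow that solution within the block. The two algorithms are the cases $K=1$ and $K=T$.

## 5. Theory: The Worst-Case Regret of Re-Solving

Our main result applies to every tree, however it was obtained.

**Theorem 1.** *Suppose that each residual has a density bounded by $\bar f$. Let $m\ge1$ be an integer, and let $T\ge4m$. For every $B$-branch tree there is a simple instance on which the Re-Solving Algorithm has regret at least*

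$$\frac{T^{1-1/m}}{5000\,m^2\bar f\,B^{(m+3)/2}}-m-4 .$$

The instance in Theorem 1 depends on the tree. One might therefore hope to escape by randomizing the tree, or by fitting it to the supplier's terms. The next result excludes this for trees with correct means. It uses occasional periods without noise, which fall outside BGM's assumption of continuous residuals.

**Theorem 2.** *Let $m\ge1$ be an integer, and let $T\ge4m$. Suppose that $\varepsilon_t=0$ when $m+1$ divides $t$, and that the other residuals have densities bounded by $\bar f$. Call a $B$-branch tree admissible if each $G_t$ has mean zero and is the point mass at zero in the noiseless periods. For each $B$ there is one simple instance on which re-solving has regret at least*

$$\frac{T^{1-1/m}}{400\,m^2\bar f\,B^{(m+1)/2}}-m-4$$

*with every admissible tree. The tree may depend on the instance, be random, and change between solves, provided that all these choices are independent of the season's residuals.*

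The proofs refine the list mechanism of Section 1. The firm pays rent until it closes its position with a quantity from its list. It must also pay to keep the list alive through $m$ periods. The tree is sure that a fresh list would fit, so it abandons the current list unless a close fit remains reasonably likely. Actual demand passes each such test with small probability. We tune the rent so that it passes all $m$ tests with probability at most $1/T$.

The upper bound for comparison covers every schedule.

**Theorem 3.** *On every instance, the histogram tree with $K$ solves has regret at most $4\kappa\Psi\sqrt{KT}/B$.*

Now fix $\bar f$ and residual laws as in Theorem 1. Let $R(T,B)$ be the infimum, over $B$-branch trees, of the worst regret of re-solving on instances with static covariates and $\kappa\le2$.

**Corollary 1.** *If $B=T^{o(1)}$, then $R(T,B)=T^{1-o(1)}$. To have $R(T,B)=O(\sqrt T)$, it is necessary that $B=\Omega(T^{3/40})$ and sufficient that $B\ge\sqrt T$. On the same instances, solving the histogram tree once has regret at most $\delta\sqrt T$ whenever $B\ge8/\delta$.*

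The first lower bound follows from Theorem 1 with arbitrarily large fixed $m$, and the second from $m=5$. The upper bounds are Theorem 3 with $K=T$ and $K=1$.

These results are consistent with BGM's convergence theorem, which fixes the instance and lets $B$ grow. They show that, on the natural scale $\sqrt T$ of cumulative demand uncertainty, convergence is uniform in the horizon and the instance when the tree is solved once. It cannot be made uniform when the tree is re-solved in every period.

## 6. Study of Linear Instances

When every $Q_{tj}$ is an interval, the tree problem is a linear program. Here the choice of tree decides whether re-solving is safe.

### 6.1. An Instance with One Unrestricted Supplier

Let $D_t=3+\varepsilon_t$, with $\varepsilon_t$ uniform on $[-1,1]$. There is one supplier, with zero lead time, unit cost $1/2$ and $Q_t=[0,4]$. Set $b_t=1$, $h_t=1/(2T)$ and $I_0=v=0$, so that $\kappa\le2$.

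**Proposition 2.** *On this instance:*

*(a) re-solving the histogram tree has regret at least $T/(8B^2)-1$;*

*(b) the Solve-Once Algorithm has regret at least $\sqrt T/(6B)-1$, for any intervals, atoms and probabilities.*

Part (a) has an elementary cause. The histogram tree omits the top of the demand range, and re-solving keeps removing the stock that would cover it. Part (b) shows that Theorem 3 has the right order for $K=1$.

### 6.2. A Tree That Is Safe to Re-Solve

For $B\ge2$, take the nodes $\cos(\pi i/(B-1))$, $i=0,\dots,B-1$. Round $\varepsilon_t$ at random to one of its two neighbouring nodes, with conditional mean $\varepsilon_t$. The laws of the rounded residuals form the *split tree*.

**Theorem 4.** *If every $Q_{tj}$ is an interval, re-solving the split tree has regret at most $\pi\kappa\Psi\sqrt T/(B-1)$. If each residual also has a density between $\underline f>0$ and $\bar f$ on $[-1,1]$, the regret is at most*

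$$5\,(\bar f/\underline f)\,\kappa\Psi\,\frac{\sqrt T}{(B-1)^2}.$$

Hence nonconvex order sets are necessary for Theorem 1.

## 7. Conclusion

With interval order sets, re-solving a suitable tree has a better worst-case order than solving any binned tree once. With general lot sizes, every tree with $T^{o(1)}$ branches can lose almost linearly under re-solving, while the histogram tree solved once loses $O(\sqrt T/B)$.

The results have limits. The instances behind Theorems 1 and 2 use many lot sizes, very large lots and a very large mean demand. They bound additive regret, not percentage cost. Our upper bounds use the true residual law and leave out estimation error. We have not shown that the loss is exactly linear for every tree with fixed $B$. The branching exponent that re-solving needs also remains open, between $3/40$ and $1/2$.

# Electronic Companion

## Appendix A: Proof of Proposition 1

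Let $A_t=I_0+a_1+\dots+a_t$ and $L_t=l_1+\dots+l_t$. Inventory balance gives $I_t=A_t-C_t+L_t$. Hence $L_t=\max(L_{t-1},C_t-A_t)$, that is,

$$L_t=\max_{s\le t}\,(C_s-A_s)^+ . \tag{EC.1}$$

Set $h_T=-v$ and $b_{T+1}=0$. Then

$$\Phi=\sum_{t,j}c_{tj}q_{tj}+\sum_{t\le T}h_t(A_t-C_t)+\sum_{t\le T}(b_t-b_{t+1}+h_t)L_t .$$

Each $L_t$ is convex in $(q,\varepsilon)$ and has a nonnegative coefficient, so $\Phi$ is convex. These coefficients sum to $b_1+\sum_{t<T}h_t-v$. Adding $\sum_{t\le T}|h_t|$ gives the Lipschitz constant $\kappa$. ∎

## Appendix B: Proofs of Theorems 1 and 2

### B.1. Parameters

Let $S_t=\varepsilon_1+\dots+\varepsilon_t$. Let $\bar S_t$ be the sum of the means of $G_1,\dots,G_t$, and let $\beta=\max_t|\bar S_t|$.

The *candidate dates* are the positive multiples of $m+1$ below $T$. Since $T\ge4m$, their number lies between $T/(4m)$ and $T/2$. For $p\in(0,1)$ and a candidate $d$, define

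$$g_d(y)=py+\int(z-y)^+\,G_d(dz).$$

This function is convex and piecewise linear, with slopes $p-G_d((y,\infty))$. Call $d$ *usable* if all these slopes have absolute value at least $\lambda$. We choose $p$ and $\lambda$ as follows.

- *For Theorem 1,* let $\lambda=1/(4B)$. The tail of $G_d$ takes the values $0$ and $1$ and at most $B-1$ others. So $d$ is unusable for a set of $p$ of measure at most $2B\lambda=1/2$. By averaging, we can fix $p$ so that at least half of the candidates are usable.
- *For Theorem 2,* let $p=\lambda=1/2$. Every admissible tree has $g_d(y)=|y|/2$ and $\bar S_t=0$. All candidates are usable, and the game defined below does not depend on the tree.

Let $d_1<\dots<d_\nu$ be the usable dates. The function $g_{d_k}$ has a unique minimizer $y_k\in[-1,1]$, and its minimum $g_k^*$ lies in $[-1,1]$. The function $\chi_k=g_{d_k}-g_k^*$ satisfies

$$\lambda|y-y_k|\le\chi_k(y)\le|y-y_k| . \tag{EC.2}$$

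Define a rent $\rho$, a fee $\gamma$, a tolerance $\eta$ and closing charges $\varphi_k$ by

$$\rho=\frac{\lambda\,T^{-1/m}}{24\,m\bar f\,B^{(m+1)/2}},\qquad \gamma=\frac\rho m,\qquad \eta=\frac\gamma4,\qquad \varphi_k=k\rho-p\bar S_{d_k-1}-g_k^* .$$

Since $\bar f\ge1/2$, we have $\rho\le1/24$. Fix a finite grid $\mathcal U$ that comes within $\eta$ of every point of $[-T,T]$.

### B.2. The List Game

Cycle $k$ consists of the *trial periods* $d_k-m,\dots,d_k-1$ and the *closing period* $d_k$. The player moves at the start of a period, knowing all earlier residuals.

1. At the start of a cycle, a player who has not yet closed may take a nonempty list $U_0\subset\mathcal U$ with $|U_0|\le B^m$.
2. After the $j$th trial residual, a player holding $U_{j-1}$ either drops it or keeps a nonempty subset $U_j$ with $|U_j|\le B^{m-j}$.
3. Keeping $U_m=\{u\}$ *closes* the game in that cycle with quantity $u$.
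4. In cycle $\nu$, a player who has not closed must take a list and may not drop it.

Suppose that the player holds a list in $H$ trial periods in total, and closes in cycle $k$ with quantity $u$. The cost is then

$$Y=\gamma H+\varphi_k+pu+(S_{d_k}-u)^+ .$$

The *tree value* of a move is the least conditional expectation of $Y$ after that move, when future residuals follow the tree. A strategy is *tree-guided* if each of its moves has tree value within $\eta$ of the best available.

**Lemma EC.1.** *Under the true residual law, a tree-guided strategy closes before cycle $\nu$ with probability at most $1/2$.*

**Lemma EC.2.** *There are a simple instance, determined by the game, and a constant $c_0$ with the following properties. Each move corresponds to a distinct order in its period. For all residuals in $[-1,1]^T$, the orders of a legal play cost within $\eta/2$ of $c_0+Y$. Every other feasible order sequence costs more than every legal play.*

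*Proof of Lemma EC.1.* For Theorem 2, condition on all the trees used, and let "the tree" mean that of the current solve.

Averaging $Y$ over the closing residual under the tree gives

$$Z+p\,(S_{d_k-1}-\bar S_{d_k-1}),\qquad\text{where } Z=\gamma H+k\rho+\chi_k(u-S_{d_k-1}).$$

Under the tree, $S_t-\bar S_t$ is a martingale and the random time $d_k-1$ is a bounded stopping time. The second term therefore has the same conditional mean for all continuations, and we may compare moves by $Z$.

Fix a cycle $k<\nu$. Consider the move after its $j$th trial residual, with list $U_{j-1}$ in hand. We omit from $Z$ the fees already paid.

*The value of dropping.* Any continuation that does not close in cycle $k$ has $Z\ge m\gamma+(k+1)\rho=(k+2)\rho$. Dropping attains this bound within $\eta$, as follows.

At the start of cycle $k+1$, the tree allows at most $B^m$ values of $S_{d_{k+1}-1}+y_{k+1}$. List a nearest grid point to each. After each residual, keep the grid points of the values that remain possible. The list sizes obey rule 2, and (EC.2) bounds the final $\chi_{k+1}$ by $\eta$.

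Thus the move that a tree-guided strategy chooses has value at most

$$(k+2)\rho+2\eta=(k+2)\rho+\gamma/2. \tag{EC.3}$$

*The value of keeping.* Define

$$E=\{s:\ |u-y_k-s|\le3\rho/\lambda\text{ for some }u\in U_{j-1}\}.$$

Its Lebesgue measure satisfies $|E|\le6\rho B^{m-j+1}/\lambda$. Let $\pi(s)$ be the tree probability that $S_{d_k-1}\in E$ when the residuals seen so far sum to $s$. Future tree residuals do not depend on $s$, so Fubini's theorem gives $\int\pi(s)\,ds=|E|$.

By (EC.2), closing in cycle $k$ with $S_{d_k-1}\notin E$ gives $\chi_k>3\rho$. There are two cases.

- If $j=m$, then (EC.3) permits closing only when $s\in E$, that is, when $\pi(s)=1$.
- If $j<m$, keeping a list incurs a further fee. Its value is then at least $\gamma+(k+2)\rho-2\rho\,\pi(s)$. By (EC.3), keeping requires $\pi(s)\ge\gamma/(4\rho)=1/(4m)$.

In both cases, keeping requires $s$ to lie in $\{\pi\ge1/(4m)\}$. By Markov's inequality, this set has measure at most $4m|E|$.

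*The true probability.* That set is determined before the $j$th trial residual is drawn. Given the past, the true probability of keeping is therefore at most $24m\bar f\rho B^{m-j+1}/\lambda$. Closing in cycle $k$ requires keeping for $j=1,\dots,m$. Its probability is at most

$$\left(24\,m\bar f\rho\,B^{(m+1)/2}/\lambda\right)^m=1/T .$$

A union bound over fewer than $T/2$ cycles completes the proof. ∎

*Proof of Lemma EC.2.* Represent the game by a layered graph. The nodes of layer $t$ are the reachable statuses in period $t$: waiting, holding a particular list in a trial period, closing, or closed. Layer $d_k$ has one closing node, and the quantity $u$ labels the edge into it. Layers $0$ and $T$ have one node each. Edges are legal moves, including forced ones, and every partial path extends to layer $T$.

Give each edge $e$ a quantity $x(e)$:

- An edge into a closing node has $x(e)=u$.
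- The edge out of the closing node of cycle $k$ has $x(e)=W+\varphi_k/p$. The constant $W$ is chosen so that this is at least $T$ for all $k$.
- Every other edge has $x(e)=0$.

Let $R=T(1+\max_e|x(e)|)$.

Let $N$ be an integer larger than the number of nodes in any layer. Within each layer, give the nodes distinct digits $\sigma(w)\in\{0,\dots,N-1\}$. Use the digit $0$ exactly for the closing nodes and for layers $0$ and $T$. For a node $w$ of layer $t$, put

$$z(w)=\sigma(w)N^t+PN^{T+1}\,\mathbb 1\{w\text{ holds a list}\},$$

where $P$ is a positive integer.

Let $Q_t$ contain, for each edge $e=(w,w')$ from layer $t-1$ to layer $t$, the lot

$$\mu+M\big(z(w')-z(w)\big)+x(e).$$

The unit cost is $p$, and $h=\gamma/(MPN^{T+1})$. We choose $M>2R$ first, then $P$, and finally $\mu$ large enough that all lots and demands are positive. Distinct edges give distinct lots, because $z(w')-z(w)$ determines both digits and $M>2R$.

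*Legal plays.* Along a path $w_0,\dots,w_T$ we have $A_t-C_t=Mz(w_t)+X_t-S_t$, where $X_t$ sums the edge quantities and $|X_t-S_t|\le R$. This expression is positive whenever $z(w_t)\ge1$. At the closing date it equals $u-S_{d_k}$. At time $T$ it is at least $u+T-S_T\ge u-S_{d_k}$. By (EC.1), total lost sales are $(S_{d_k}-u)^+$.

The purchase cost is $p(T\mu+W)+pu+\varphi_k$. Since $|I_t-Mz(w_t)|\le2R$, the holding cost differs from $\gamma H$ by at most $hT(MN^{T+1}+2R)$. For any $M$, a large $P$ makes this at most $\eta/2$ and also gives $\kappa\le2$. Take $c_0=p(T\mu+W)$.

*Other sequences.* Suppose that the ordered lots come from edges $(w_{t-1},w'_t)$, $t=1,\dots,T$, that do not form a path. Then

$$A_T-C_T=M\sum_{t=1}^{T-1}\big(z(w'_t)-z(w_t)\big)+X_T-S_T .$$

Let $t$ be the first index with $w'_t\ne w_t$. The sum is not divisible by $N^{t+1}$, so it is a nonzero integer. Hence $|A_T-C_T|\ge M-R$. By (EC.1), the cost is at least

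$$pA_T+(C_T-A_T)^+\ \ge\ pT\mu-T+\min(p,1-p)(M-R).$$

A legal play costs at most $pT\mu$ plus a bound that does not depend on $M$, $P$ or $\mu$. A large $M$ therefore gives the last claim. ∎

### B.3. Completing the Proofs

Consider the instance of Lemma EC.2. As long as past orders form a partial legal play, any optimal order of the tree problem extends it legally. The value of each legal order is within $\eta/2$ of $c_0$ plus the tree value of its move. So the Re-Solving Algorithm plays a tree-guided strategy.

We have $pu+(S-u)^+\ge pS$ and $|\varphi_k-k\rho|\le\beta+1$. Under the true law, optional stopping gives $\mathbb E S_{d_k}=0$ at the random closing date. Lemma EC.1 gives $\mathbb E k\ge\nu/2$. Therefore re-solving has

$$\mathbb EY\ge\nu\rho/2-\beta-1 .$$

For comparison, consider closing in cycle 1 with a grid point nearest to the sum of residuals at the start of that cycle. Since $pu+(S-u)^+\le pS+|S-u|$, this policy has $\mathbb EY\le2\rho+\beta+m+2+\eta$. Passing from $Y$ to procurement cost changes the difference by at most $\eta$. As $2\rho+2\eta\le1$, the regret of re-solving is at least

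$$\nu\rho/2-2\beta-m-4. \tag{EC.4}$$

*Proof of Theorem 2.* Substitute $\beta=0$, $\lambda=1/2$ and $\nu\ge T/(4m)$ in (EC.4). ∎

*Proof of Theorem 1.* Let $\Delta=T^{1-1/m}/(5000\,m^2\bar fB^{(m+3)/2})$. We may assume $\Delta\ge1$, since otherwise the claimed bound is negative. With $\lambda=1/(4B)$ and $\nu\ge T/(8m)$, we have $\nu\rho/2\ge3\Delta$. If $\beta\le\Delta$, then (EC.4) proves the claim.

If $\beta>\Delta$, the tree's means are wrong enough that a single decision suffices. Choose $t$ with $|\bar S_t|=\beta$, and let $\theta=\bar S_t-\tfrac12\operatorname{sign}(\bar S_t)$. Take $\mu=2$, unit cost $1/4$ and $Q_1=\{0,\,4(2t+\theta)\}$. If $t<T$, let $Q_{t+1}=\{3T\}$. All other order sets are $\{0\}$.

Since $|\theta|\le t$, the first lot covers all demand through period $t$. Apart from holding costs and a common constant, ordering it costs $2t+\theta$ and declining it costs $2t+S_t$. The number $\theta$ lies strictly between $0$ and $\bar S_t$. For small $h$, the tree therefore makes the wrong choice, and its regret is at least $|\theta|-1/2=\beta-1>\Delta-1$. ∎

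## Appendix C: Proofs of the Remaining Results

For a history of orders and residuals before period $t$, let $J_t$ be the least expected total cost when the remaining residuals follow the tree. Thus $J_1$ is the value of the tree problem, and $J_{T+1}$ is the realized cost.

**Lemma EC.3.** *Let the bounded pairs $(\varepsilon_t,\varepsilon'_t)$ be independent across $t$, and let each $\xi_t=\varepsilon_t-\varepsilon'_t$ have mean zero. Then*

$$\mathbb E\sup_q|\Phi(q,\varepsilon)-\Phi(q,\varepsilon')|\le2\kappa\Psi\Big(\sum_t\mathbb E\xi_t^2\Big)^{1/2}.$$

*The optimal values under the two residual laws differ by at most the same amount.*

*Proof.* We have $C_t-C'_t=\sum_i\sum_{i<s\le t}\psi_{si}\xi_{s-i}$. For each $i$, the inner sum is a martingale in $t$. Doob's $L^2$ inequality and Proposition 1 give the first claim.

A firm that observes $\varepsilon_t$ can sample $\varepsilon'_t$ from its conditional law, and so run any policy designed for $\varepsilon'$. The reverse also holds. Independent randomization does not lower the optimal cost, which gives the second claim. ∎

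*Proof of Theorem 3.* Let $\hat\varepsilon_t$ be the atom of the bin containing $\varepsilon_t$. It has law $G_t$, and $\varepsilon_t-\hat\varepsilon_t$ has mean zero and variance at most $1/B^2$.

Consider a block $[t,t')$. Run the policy computed at time $t$ on $\hat\varepsilon_t,\dots,\hat\varepsilon_T$. Its orders within the block are those actually placed.

On the sequence $(\varepsilon_{<t},\hat\varepsilon_{\ge t})$, these orders have expected cost $\mathbb EJ_t$. On the sequence $(\varepsilon_{<t'},\hat\varepsilon_{\ge t'})$, they form a feasible continuation from time $t'$, so their expected cost is at least $\mathbb EJ_{t'}$. Lemma EC.3 gives

$$\mathbb EJ_{t'}\le\mathbb EJ_t+2\kappa\Psi\sqrt{t'-t}\,/B .$$

The square roots of the block lengths sum to at most $\sqrt{KT}$. The same lemma gives $J_1\le V^*+2\kappa\Psi\sqrt T/B$. Adding these bounds proves the theorem. ∎

*Proof of Proposition 2.* Ordering up to $4$ in each period loses no sales and leaves one unit on average. Hence $V^*\le3T/2+1$. Since $A_T=C_T-L_T+I_T$, every policy has cost at least

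$$\tfrac12(C_T+L_T+I_T)\ \ge\ \tfrac12\big(C_T+|C_T-A_T|\big). \tag{EC.5}$$

(a) The largest demand in the tree is $y=4-1/B$. We claim, by backward induction, that no positive optimal order raises the stock above $y$. In period $T$ the excess is wasted. In an earlier period, a small part of the excess can be deferred, because the next optimal order is at most $y<4$. Deferring it saves holding cost.

Actual stock thus never exceeds $y$. Expected lost sales in each period are at least $\mathbb E(\varepsilon_t-1+1/B)^+=1/(4B^2)$. Now use the left side of (EC.5).

(b) Let $\xi_t$ be $\varepsilon_t$ minus the midpoint of its interval. Given the bin labels, $C_T-A_T$ is a constant plus the symmetric variable $\sum_t\xi_t$. Hence $\mathbb E|C_T-A_T|\ge\mathbb E|\sum_t\xi_t|$.

If the intervals in period $t$ have widths $w_i$, then $\mathbb E|\xi_t|=\sum_iw_i^2/8\ge1/(2B)$. For independent random signs, $\mathbb E|\sum_t\pm x_t|\ge\|x\|_2/\sqrt2$ (Szarek 1976). Conditioning on the $|\xi_t|$ and using Jensen's inequality gives $\mathbb E|\sum_t\xi_t|\ge\sqrt T/(2\sqrt2B)$. Now use the right side of (EC.5). ∎

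*Proof of Theorem 4.* Expectation and minimization over convex sets preserve joint convexity. By Proposition 1, each $J_{t+1}$ is therefore convex in $\varepsilon_t$.

Unbiased rounding can only raise the expectation of a convex function. Under re-solving, the true conditional mean of $J_{t+1}$ is thus at most its tree conditional mean, which is $J_t$. So the regret is at most $J_1-V^*$.

Put $\omega=\pi/(2(B-1))$. Adjacent nodes are at most $2\omega$ apart, so each rounding error has variance at most $\omega^2$. Lemma EC.3 gives the first bound.

For the second bound, let $s=(\bar f/\underline f)\sin^2\omega$. We show that $G_t$ is below the law of $(1+s)\varepsilon_t$ in convex order.

The function $x\mapsto\int(z-x)^+G_t(dz)$ linearly interpolates $x\mapsto\mathbb E(\varepsilon_t-x)^+$ at the nodes. Between adjacent nodes $x_-=\cos(\vartheta+\omega)$ and $x_+=\cos(\vartheta-\omega)$, the interpolation error is at most $\bar f(x-x_-)(x_+-x)/2$. Moreover,

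$$(x-x_-)(x_+-x)=(1-x^2)\sin^2\omega-(x\cos\omega-\cos\vartheta)^2 .$$

So the error is at most $s\underline f(1-x^2)/2$ on $[-1,1]$, and it vanishes outside that interval.

On the other hand, convexity in $s$ gives

$$\mathbb E\big((1+s)\varepsilon_t-x\big)^+-\mathbb E(\varepsilon_t-x)^+\ \ge\ s\,\mathbb E[\varepsilon_t;\,\varepsilon_t>x]\ \ge\ s\underline f\,(1-x^2)^+/2 .$$

For $x<0$, the last step uses $\mathbb E[\varepsilon_t;\varepsilon_t>x]=-\mathbb E[\varepsilon_t;\varepsilon_t\le x]$. Both laws have mean zero, so the convex ordering follows.

By backward induction and convexity, $J_1$ is at most the optimal value with residuals $(1+s)\varepsilon_t$. By Lemma EC.3, that value is at most $V^*+2\kappa\Psi s\sqrt T$. Finally, $2\sin^2\omega\le5/(B-1)^2$. ∎
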